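# Every Bounded-Depth Network Can Be Simulated with Sub-linear Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks can memorize $N$ labeled points with far fewer than $N$ parameters. We show that such a saving is available for every bounded-depth network, whatever it computes and however it is wired. Any ReLU network of depth $L$ with $d$ inputs and $P$ polynomially bounded parameters is approximated by a deep sigmoid or tanh network with $\tilde O(d+P^{1-c/L})$ parameters, and by a deep ReLU network with $\tilde O\big(P(d/P)^{c^L}\big)$ parameters. Here $c>0$ is a universal constant. The same method shows that $\tilde O(\sqrt N)$ parameters, the cost of recalling one of $N$ memorized labels, suffice to recall $\sqrt N$ labels at once.

## 1 Introduction

Does depth save parameters? The standard evidence that it does comes from separation theorems, which exhibit functions that are cheap for deep networks and expensive for shallow ones (Telgarsky, 2016; Eldan and Shamir, 2016). These functions are designed for the purpose, so they tell us little about any other target.

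Park, Lee, Yun and Shin (2021) gave evidence of a different kind. They proved that a deep network with $O(N^{2/3})$ parameters can memorize $N$ mildly separated points with arbitrary labels. ReLU networks of constant depth need $\Omega(N/\log N)$ parameters for this task. Vardi, Yehudai and Shamir (2022a) lowered the exponent to the optimal value $1/2$.

This comparison concerns the worst labeling. On a structured dataset, a shallow network may need fewer than $\sqrt N$ parameters, and then the memorization theorems offer no improvement. They also do not preserve the predictions of that network away from the data. We therefore ask the question one network at a time: *given an arbitrary network of bounded depth, can a deeper network compute the same function with polynomially fewer parameters?*

### 1.1 Summary of results

We answer this question affirmatively. In the informal statements below, the weights of the given network and the inverse of the error are polynomially bounded. Approximation holds on any prescribed finite set of inputs, or with probability arbitrarily close to one under any prescribed distribution.

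**Theorem 1 (Informal).** *Every ReLU network of depth $L$ with $d$ inputs and $P$ parameters is approximated by a sigmoid, tanh or GELU network with $\tilde O(d+P^{1-c/L})$ parameters.*

The term $d$ is the cost of reading the input. The given network may be dense or sparse, and it may have skip connections. The saving is polynomial at every fixed depth, and it exceeds every power of $\log P$ as long as $L=o(\log P/\log\log P)$ and $d\le P^{0.99}$.

Theorem 1 uses the curvature of the activation function. A polynomial saving persists without it.

**Theorem 2 (Informal).** *The same network is approximated by a ReLU network, or by a network with any sigmoidal activation, with $\tilde O\big(P(d/P)^{c^L}\big)$ parameters.*

Thus a constant-depth ReLU network with $P\ge d^{1+\Omega(1)}$ polynomially bounded parameters is always larger than necessary by a polynomial factor. In particular, depth helps on each individual dataset that such a network fits (Corollary 3).

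It is easy to store $P$ short weights in fewer long ones. The difficulty is to compute with them, since unpacking costs a neuron per bit. Moreover, a sparse network can have $\Theta(P)$ neurons, which is more than the simulating network has in total. Our main tool evaluates many unrelated computations without unpacking their intermediate values. With a curved activation, any $K$ Boolean formulas of depth $\frac15\log K$ on $m$ variables can be evaluated with $O(m+K\log K)$ parameters. Each formula may have $K^{1/5}$ leaves, yet it costs only $O(\log K)$ parameters.

The same idea determines the cost of answering many memorization queries together.

**Theorem 4 (Informal).** *A network with $\tilde O(\sqrt N+t)$ parameters can memorize $N$ separated points of fixed dimension and return the labels of any $t$ of them simultaneously.*

Separate copies of an optimal memorizer would use about $t\sqrt N$ parameters. For ReLU networks, our bound is tight up to logarithmic factors.

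**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states and discusses the results. Section 5 proves Theorems 1 and 2 from three lemmas, and Section 6 concludes. The appendices prove the lemmas and Theorem 4.

## 2 Related works

**Sub-linear parameters.** The constructions of Park et al. (2021) and Vardi et al. (2022a) rest on bit extraction, a technique from the study of VC dimension (Koiran and Sontag, 1997; Bartlett et al., 1998, 2019). Siegel (2023a) showed that exponentially small separation forces $\Omega(N)$ parameters, and Yang and Yang (2026) studied the trade-off between width and depth. Bit extraction also doubles the approximation exponents for smooth functions (Yarotsky, 2018; Siegel, 2023b). All these constructions read a few entries of a stored table for each input. In our problem, every stored weight can affect every evaluation.

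**Benefits of depth.** Depth separations, including the recent hierarchy of Safran (2026), concern particular functions. The closest result for arbitrary functions is due to Vardi et al. (2022b). They approximate a network of width $n$ and depth $L$ by a narrow network with $\tilde O(n^2L^2)$ parameters; see also Stier (2026). These simulations reduce the width but do not reduce the number of parameters. We know of no published sub-linear simulation of general bounded-depth networks.

**Techniques from circuit complexity.** Performing many modular operations in one integer through the Chinese remainder theorem is standard in homomorphic encryption (Cheon et al., 2013; Smart and Vercauteren, 2014). Removing a few gates so that the rest of a circuit becomes local is in the spirit of Valiant (1977). We also use Kronecker substitution and the branching programs of Barrington (1989). Theorem 4 is an analogue of the mass production theorem of Uhlig (1974). Its proof resolves collisions by replication, as in Upfal and Wigderson (1987) and Ishai et al. (2004).

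## 3 Problem setup

Logarithms are to base $2$. We write $[n]=\{0,\dots,n-1\}$ and $\mathrm{Step}(z)=\mathbf 1[z\ge0]$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

A *$\sigma$ network* is a directed acyclic graph whose sources are the inputs. Every other node is a *neuron*, which forms an affine function of its predecessors. Hidden neurons then apply $\sigma$, and output neurons do not. The *parameters* are the edge weights and the biases. This is the convention of Bartlett et al. (2019). Unlike the fully-connected count of Park et al. (2021), it allows skip connections and does not charge for absent edges. We apply it to both the given network and the simulating one.

The *layer* of a node is the length of a longest path ending there, and the *depth* is the largest layer. We assume that every node has a path to an output. In particular, a network with $d$ inputs and $P$ parameters has $d\le P$.

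**Definition 1.** A function $\sigma$ is *sigmoidal* if it has distinct finite limits $\sigma_\pm$ at $\pm\infty$ and a nonzero derivative at some point $z_0$. It is *curved* if it is twice continuously differentiable near some point $z_1$ with $\sigma''(z_1)\ne0$.

Our sigmoidal functions include those of Park et al. (2021). The logistic sigmoid and tanh are curved and sigmoidal. A neuron with activation $\sigma(z+1)-\sigma(z)$ can be built from two $\sigma$ neurons. Hence results for sigmoidal functions also hold for ReLU, and results for curved sigmoidal functions also hold for GELU, SiLU and softplus.

**Definition 2** (following Park et al., 2021). A network *can memorize* a map on a finite set if, for every $\varepsilon>0$, some choice of its parameters matches that map within $\varepsilon$. A finite set in $\mathbb R^d$ is *$\Delta$-separated* if the ratio of its largest to its smallest pairwise distance is less than $\Delta$.

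## 4 Main results

### 4.1 Simulation via sub-linear parameters

Let $f$ be a ReLU network with $d$ inputs, one output, depth $L$, and $P$ parameters of absolute value at most $R\ge1$. Let $\mu$ be a Borel probability measure on $[0,1]^d$, let $\varepsilon,\delta\in(0,1)$, and put
$$b=\big\lceil L\log(4PR)+\log(2/\varepsilon)\big\rceil .$$
We say that $g$ *simulates* $f$ if $|f-g|\le\varepsilon$ on a set of $\mu$-measure at least $1-\delta$. There is a universal constant $c\in(0,1/2)$ for which the next two theorems hold.

**Theorem 1.** *For every curved sigmoidal $\sigma$, some $\sigma$ network with $O\big(b^2d+b^4P^{1-c/L}\big)$ parameters simulates $f$.*

**Theorem 2.** *For every sigmoidal $\sigma$, and for $\sigma=\mathrm{ReLU}$, some $\sigma$ network with $O\big(b^3P\,(d/P)^{c^L}\big)$ parameters simulates $f$.*

Neither size depends on $\mu$ or $\delta$. Taking $\mu$ uniform on a finite set and $\delta$ small gives approximation at every point of that set, however many points it has.

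### 4.2 Consequences for memorization

**Depth helps on each dataset.** The proofs of Theorems 1 and 2 also give the following.

**Corollary 3.** *Let $\mathcal X\subset[0,1]^d$ be finite, and let $y:\mathcal X\to[C]$ satisfy $|f(x)-y(x)|\le1/4$ on $\mathcal X$. Then networks with the activations and sizes of Theorems 1 and 2, taken at $\varepsilon=1/4$, can memorize $y$.*

**Many queries for the price of one.** The next theorem is proved in Appendix B.

**Theorem 4.** *Let $\sigma$ be sigmoidal or ReLU. Let $\mathcal X\subset\mathbb R^d$ be a $\Delta$-separated set of $N\ge2$ points, and let $y:\mathcal X\to[C]$. For every $t\ge1$, a $\sigma$ network with*
$$O\big(t(d+\log\Delta)\big)+(\sqrt N+t)\,\mathrm{polylog}(NC)$$
*parameters can memorize the map $(x_1,\dots,x_t)\mapsto(y(x_1),\dots,y(x_t))$ on $\mathcal X^t$. The same bound holds if the $t$ inputs range over $t$ different $\Delta$-separated datasets with $N$ points in total.*

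Thus $t$ unrelated tasks of sizes $N_1,\dots,N_t$ have a joint storage cost of about $(\sum_i N_i)^{1/2}$ parameters, compared with $\sum_i N_i^{1/2}$ for separate networks.

### 4.3 Discussions

**Limits on the saving.** A ReLU network of depth two with $O(N)$ parameters of size $O(N)$ fits any binary labeling of $N$ equally spaced points in $[0,1]$. On these points, all ReLU networks with $s$ parameters together realize at most $2^{O(s^2+s\log N)}$ labelings (Goldberg and Jerrum, 1995). Those of depth $L'$ realize at most $2^{O(sL'\log(sN))}$ labelings (Bartlett et al., 2019). Both counts absorb the $2^{O(s\log s)}$ choices of graph.

For ReLU, it follows that the exponent of $P$ in Theorem 2 cannot go below $1/2$, and that a polynomial saving requires polynomial depth in general. It also follows that $\Omega(\sqrt N+t)$ parameters are necessary in Theorem 4. We do not claim that the exponents in Theorems 1 and 2 are optimal, and our constant $c$ is small.

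**Other activations in the given network.** The proofs need only that the activation of $f$ is Lipschitz and can be evaluated to $O(b)$ bits by Boolean formulas of depth $O(\log b)$. Sigmoid and tanh qualify, by piecewise polynomial approximation and logarithmic-depth iterated multiplication (Beame et al., 1986). The theorems therefore extend to these activations, with a different $c$ and a larger power of $b$.

**Precision.** Our networks have weights with very many bits. As in sub-linear memorization, this is unavoidable: by counting labelings, a polynomial saving requires polynomially many bits per weight. The results concern representation and make no claim about training.

## 5 Network construction for proofs of Theorems 1 and 2

### 5.1 Proof outline

We first round $f$ to fixed-point arithmetic. Only $P/H$ neurons can have fan-in larger than $H$. We compute these *heavy* neurons explicitly and never compute the others. Each heavy neuron is then determined by a few small Boolean formulas in the bits of earlier heavy nodes.

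It remains to evaluate $K$ formulas with $T$ leaves each, using far fewer than $KT$ parameters. We evaluate formula $i$ modulo its own prime $p_i$, so that one integer operation serves many formulas. This alone gains nothing, because the resulting integer has about $KT$ bits and reducing it costs a neuron per bit.

We therefore split the formulas into $T$ groups, each of which produces an integer $Y_g$ with only about $K$ bits. Before any reduction, we form the single number
$$Z=\sum_g\ \sum_{i\text{ in group }g}\frac{Y_g}{p_i}.$$
The unwanted integer parts overlap, so one reduction modulo $1$ removes them all. The fractional parts have coprime denominators, so they can still be separated. We must also deliver the variables to the groups without reading every variable once per group. Lemmas 5 and 6 do this in two different ways.

### 5.2 Constructing the simulating network

**Circuits.** As an intermediate model we use *circuits* over the reals with four kinds of gates:

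- affine gates with arbitrary coefficients;
- Step gates;
- *switches* $(u,v)\mapsto uv$, in which $u$ always lies in $\{0,1\}$;
- *products* $(v,v')\mapsto vv'$.

The size of a circuit is its number of gates and wires. Product-free circuits may use switches, and they implement Boolean gates at constant cost.

*Bit extraction* is the following product-free circuit of size $O(n)$. Given $z\in[0,2^n)$, for $j=n-1,\dots,0$ compute $y_j=\mathrm{Step}(z-2^j)$ and replace $z$ by $z-2^jy_j$. This yields the bits of $\lfloor z\rfloor$ and the remainder $z\bmod1$.

**Evaluating many formulas.** A *formula* is a binary tree of NAND gates whose leaves are constants, variables or negated variables. The root has depth $0$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 5.** *Any $K$ formulas of depth at most $D$ on $m$ variables are computed together by a circuit of size $O\big(m+K\log(2K)+32^D\big)$.*

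**Lemma 6.** *Suppose in addition that variable $j$ occurs only at depth at most $D_j\le D$. Then the formulas are computed together by a product-free circuit of size $O\big(\sum_j4^{D_j}+K\log(2K)+64^D\big)$.*

**Rounding the network.** Put $\eta=2^{-b}$ and $\Lambda=4PR$. Define $\tilde f$ by rounding every input, parameter and hidden activation toward zero to a multiple of $\eta$. By induction, the values of $f$ in layers up to $\ell$ have absolute value at most $\Lambda^\ell$. The largest error $e_\ell$ in these layers satisfies $e_0\le\eta$ and
$$e_\ell\le PR\,e_{\ell-1}+P\eta\Lambda^{\ell-1}+\eta\le\eta\Lambda^\ell .$$
Hence $|f-\tilde f|\le\varepsilon/2$ on $[0,1]^d$. Every value and partial sum in $\tilde f$ is a fixed-point number with $O(b)$ bits. Note also that $L\le b$ and $\log P\le b$.

The input bits are obtained by a circuit of size $O(bd)$. Given the pre-activation of a neuron, a circuit of size $O(b)$ applies ReLU and extracts the bits of the rounded value. So $\tilde f$ has a product-free circuit of size $O(bP)$, which we call the *direct circuit*.

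A weighted sum of $H$ rounded values and a bias is a sum of $O(Hb)$ numbers with $O(b)$ bits, each being a constant or a constant times one input bit. Carry-save addition computes it in Boolean depth $O(\log(Hb))$ (Wegener, 1987, Chapter 3). ReLU and rounding add constant depth. Hence there is a universal integer $\kappa\ge1$ with the following property. Every bit of such a sum, every bit of a neuron with fan-in at most $H$, and the negations of these bits have formulas of depth at most $\kappa\log(Hb)$ in the bits of the incoming values.

**Computing only the heavy neurons.** Fix positive integers $H_1,\dots,H_L$. Call a node *heavy* if it is an input, the output, or a neuron in layer $\ell$ with fan-in greater than $H_\ell$. Call the other neurons *light*. For $1\le\ell<L$, layer $\ell$ has at most $P/H_\ell$ heavy neurons.

We compute the heavy nodes layer by layer. In layer $\ell$, split the incoming edges of each heavy neuron into as few blocks of size at most $H_\ell$ as possible. There are at most $2P/H_\ell+1$ blocks. Their weighted sums have
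$$K_\ell=O\big(b(P/H_\ell+1)\big)$$
bits in total, and $\log(2K_\ell)=O(b)$.

Write each of these bits as a formula in the bits entering its block. Then repeatedly substitute the formulas of light neurons until only bits of heavy nodes remain. Layers strictly decrease along a chain of substitutions. Therefore a bit of a heavy node in layer $j$ occurs only at depth at most
$$\kappa\log Q_j,\qquad\text{where}\quad Q_j=\prod_{i=j+1}^L(H_ib).\tag{1}$$
The whole formula has depth at most $\kappa\log Q_0$.

We evaluate these $K_\ell$ formulas by Lemma 5 or Lemma 6. Each heavy pre-activation is an affine function of the bits of its blocks, so finishing the layer costs a further $O(b(P/H_\ell+1))$.

**Thresholds for Theorem 1.** Put $a=4\kappa+1$ and $c=1/(3a)$, so that $5\kappa c\le1/2$. Let $H=\lfloor P^{c/L}/b\rfloor$. If $H=0$, then $P<bP^{1-c/L}$ and the direct circuit is small enough.

Otherwise, take $H_\ell=H$ for all $\ell$ and apply Lemma 5. There are $O(b(d+P/H))$ variables, and (1) gives
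$$32^D\le Q_0^{5\kappa}=(Hb)^{5\kappa L}\le\sqrt P .$$
Each layer thus costs $O(bd+b^2P/H+\sqrt P)$. Since $P/H\le2bP^{1-c/L}$ and $L\le b$, the total size is $O(b^2d+b^4P^{1-c/L})$.

**Thresholds for Theorem 2.** Lemma 6 charges more for variables deep in a formula. We compensate by making heavy neurons rarer in the early layers. Let $G=\lfloor(P/d)^{c^L}\rfloor$. If $G<b$, then $(P/d)^{c^L}<b$ and the direct circuit is again small enough.

Otherwise, put
$$H_\ell=G^{a^{L-\ell}},\qquad 0\le\ell\le L .$$
Since $H_ib\le H_i^2$ and $a-1=4\kappa$, we have
$$Q_j^{2\kappa}\le G^{4\kappa(a^{L-j}-1)/(a-1)}=H_j/G .$$
By (1), Lemma 6 charges at most $H_j/G$ for each bit of a heavy node in layer $j$.

Since $(ca)^L\le1/3$, we have $H_0\le(P/d)^{1/3}$. In particular $d\le P/H_0$, so every layer $j<L$, including the input layer, has at most $P/H_j$ heavy nodes. The sum over variables in Lemma 6 is therefore $O(bLP/G)$. Also, $64^D\le(H_0/G)^3\le P/G$ and $K_\ell=O(bP/G)$.

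Each layer thus costs $O(b^2P/G)$. Including the input rounding, we obtain a product-free circuit of size $O(b^3P/G)=O\big(b^3P(d/P)^{c^L}\big)$.

**From the circuit to a $\sigma$ network.** The last lemma is proved in Appendix A.4.

**Lemma 7.** *Consider a circuit of size $s$ whose inputs and gate values are bounded on a set $\mathcal X$. Suppose that, for some $\xi>0$, no Step gate receives an argument in $(-\xi,0)$ on $\mathcal X$. Let $\sigma$ be sigmoidal, and also curved if the circuit has products. Then $\sigma$ networks with one fixed graph and $O(s)$ parameters approximate the circuit arbitrarily well, uniformly on $\mathcal X$.*

Let $\mathcal X_\xi$ consist of the points $x\in[0,1]^d$ such that $2^bx_j\bmod1\le1-\xi$ for all $j$. As $\xi$ decreases to $0$, these sets increase to the whole cube. So one of them has measure at least $1-\delta$.

On $\mathcal X_\xi$, the Step gates that round the input avoid $(-\xi,0)$. All later gates take finitely many values, so Lemma 7 applies, possibly with a smaller gap. Using it with error $\varepsilon/2$ proves Theorems 1 and 2.

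For Corollary 3, we have $|\tilde f-y|\le3/8$ on $\mathcal X$, and hence $y=\lfloor\tilde f+1/2\rfloor$. Append this operation at cost $O(b)$ and apply Lemma 7 to the finite set $\mathcal X$. ∎

## 6 Conclusion

Sub-linear parameter counts extend from memorization to every bounded-depth network with polynomially bounded weights and $d^{1+\Omega(1)}$ parameters. For memorization itself, the optimal budget for one query serves about $\sqrt N$ queries. Two questions remain open. Can ReLU networks attain the exponent $1-c/L$ of Theorem 1? Can any standard activation attain an exponent below $1$ that does not depend on $L$?

## References

- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
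- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- K. Batcher. Sorting networks and their applications. *AFIPS*, 1968.
- P. Beame, S. Cook, H. Hoover. Log depth circuits for division and related problems. *SIAM J. Computing*, 1986.
- J. Cheon, J.-S. Coron, J. Kim, M. Lee, T. Lepoint, M. Tibouchi, A. Yun. Batch fully homomorphic encryption over the integers. *EUROCRYPT*, 2013.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd edition, 2013.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their applications. *STOC*, 2004.
- P. Koiran, E. Sontag. Neural networks with quadratic VC dimension. *JCSS*, 1997.
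- S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023a.
- J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023b.
- N. Smart, F. Vercauteren. Fully homomorphic SIMD operations. *Designs, Codes and Cryptography*, 2014.
- J. Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 1974.
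- E. Upfal, A. Wigderson. How to share memory in a distributed system. *JACM*, 1987.
- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022a.
- G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022b.
- I. Wegener. *The Complexity of Boolean Functions*, 1987.
- X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## Appendix A. Proofs of lemmas for Theorems 1 and 2

### A.1 Tools

Let $p_0,\dots,p_{K-1}$ be pairwise coprime integers between $2$ and $2^\lambda$, where $\lambda$ is an integer. In particular $K\le2^\lambda$. For $S\subseteq[K]$, a real number $Z$ *stores* the integers $(a_i)_{i\in S}$ if
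$$Z\equiv\sum_{i\in S}\frac{a_i}{p_i}\pmod1 .$$
Adding such numbers adds the stored vectors, with missing coordinates read as zero.

For $A\subseteq S$, the *mask* $E(A,S)$ is the integer in $[0,\prod_{i\in S}p_i)$ that is $1$ modulo $p_i$ for $i\in A$ and $0$ modulo $p_i$ for $i\in S\setminus A$. It exists by the Chinese remainder theorem and is less than $2^{\lambda|S|}$. If $Z$ stores $(a_i)_{i\in S}$, then $E(A,S)Z$ stores $(a_i)_{i\in A}$.

**Lemma 8.** *For every integer $B\ge1$, a product-free circuit of size $O(B+K\lambda)$ maps each $Z\in[-2^B,2^B]$ that stores $(a_i)_{i\in[K]}$ to the residues $a_i\bmod p_i$.*

*Proof.* Let $M=\prod_ip_i\le2^{K\lambda}$. Bit extraction on $Z+2^B$ gives $Z\bmod1$ at cost $O(B)$. The number $Y=M\cdot(Z\bmod1)$ is an integer in $[M]$, and $Y\equiv a_iM/p_i\pmod{p_i}$. Extract its bits $y_j$ for $j\in[K\lambda]$.

Choose $c_{ij}\in[p_i]$ with $c_{ij}M/p_i\equiv2^j\pmod{p_i}$, and put $r_i=\sum_jc_{ij}y_j$. Then $r_i\equiv a_i\pmod{p_i}$ and $0\le r_i<K\lambda2^\lambda\le2^{3\lambda}$. A single affine gate computes
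$$\sum_i2^{3\lambda i}r_i=\sum_j\Big(\sum_i2^{3\lambda i}c_{ij}\Big)y_j .$$
Extracting its $3\lambda K$ bits recovers every $r_i$. Finally, bit extraction on $r_i/p_i$ gives $r_i\bmod p_i$ at cost $O(\lambda)$ for each $i$. ∎

In the next two proofs, the $p_i$ are the first $K$ primes, so $\lambda=O(\log(2K))$. The formulas are $F_0,\dots,F_{K-1}$.

### A.2 Proof of Lemma 5

Put $T=2^D$. By repeatedly replacing a leaf $u$ with $\mathrm{NAND}(\bar u,\bar u)$, we may assume that every formula is a complete tree with $T$ leaves. Compute the $2m+2$ possible leaf values and call them $u_j$. Let $u_{j(i,r)}$ be leaf $r$ of $F_i$.

**Packing the variables once.** Let $I_j$ be the set of indices $i$ for which $u_j$ occurs in $F_i$. Cut $I_j$ into $\lceil|I_j|/T\rceil$ *chunks* of size at most $T$, and label each chunk $A$ by its variable $j(A)=j$. Since $\sum_j|I_j|\le KT$, there are at most $K+2m+2$ chunks.

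Each index lies in at most $T$ chunks, so each chunk meets at most $T(T-1)$ others. Color the chunks greedily with $T^2$ colors so that chunks of the same color are disjoint.

Within each color, collect the chunks into *batches*, closing a batch as soon as it covers at least $K/T$ indices. Each color yields at most $T$ batches, so there are at most $T^3$ in all. The set $U_\beta$ of indices covered by a batch $\beta$ has size at most $K/T+T$. Compute
$$W_\beta=\sum_{A\in\beta}E(A,U_\beta)\,u_{j(A)} .$$
These affine gates use one wire per chunk, so their total size is $O(m+K)$. Since the chunks of a batch are disjoint,
$$W_\beta\equiv u_{j(A)}\pmod{p_i}\qquad\text{whenever }i\in A\in\beta .$$

**Distributing them to groups.** Partition $[K]$ into $T$ possibly empty groups $S_g$ of size at most $\lceil K/T\rceil$. Let $A_{g,r,\beta}$ consist of those $i\in S_g$ for which the chunk of $I_{j(i,r)}$ containing $i$ belongs to $\beta$. For $g,r\in[T]$, compute
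$$X_{g,r}=\sum_\beta E(A_{g,r,\beta},S_g)\,W_\beta .$$
This costs $O(T^5)$. For $i\in S_g$, exactly one mask in this sum is $1$ modulo $p_i$, and the others are $0$. Hence
$$X_{g,r}\equiv u_{j(i,r)}\pmod{p_i}\qquad\text{for all }i\in S_g.\tag{2}$$
Moreover, $0\le X_{g,r}\le V-1$, where $V=1+T^3K\,2^{\lambda(2K/T+T+1)}$.

**Evaluating and decoding.** For each $g$, evaluate the complete binary tree with leaves $X_{g,r}$, using the integer operation $(v,v')\mapsto1-vv'$ at each node. This costs $O(T^2)$ in total. By (2), the result $Y_g$ is congruent to $F_i$ modulo $p_i$ for every $i\in S_g$.

Since $1+(V-1)^2\le V^2-1$ for $V\ge2$, induction on the height gives $|Y_g|<V^T$. Thus
$$Z=\sum_g\Big(\sum_{i\in S_g}\frac1{p_i}\Big)Y_g$$
stores $(F_i)_{i\in[K]}$, and $|Z|\le KV^T$. Lemma 8 recovers all the $F_i$ at cost $O(K\lambda+T^2\lambda)$.

If $T^2\le K$, this cost is $O(K\lambda)$. Otherwise $\lambda=O(\log(2T))$, and the cost is $O(T^3)$. The total size is $O(m+K\log(2K)+T^5)$. ∎

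### A.3 Proof of Lemma 6

Put $T=4^D$. We use Barrington's construction and track the times at which each variable is read.

**Branching programs.** An *instruction* reads one variable and, depending on its value, applies one of two permutations of $[5]$. It may read a dummy variable that is always zero. We compose permutations from left to right.

We claim that every formula $F$ of depth at most $D$ and every 5-cycle $\gamma$ admit instructions at times $0,\dots,4^D-1$ with two properties:

- Their product is $\gamma$ if $F=1$, and the identity if $F=0$.
- A leaf at depth $e$ is read only at times divisible by $4^{D-e}$.

If $F$ is a leaf, use one instruction at time $0$ and pad with dummy instructions. If $F=\mathrm{NAND}(F',F'')$, write $\gamma^{-1}=\alpha\beta\alpha^{-1}\beta^{-1}$ with 5-cycles $\alpha,\beta$. This is possible because some 5-cycle is such a commutator (Barrington, 1989) and all 5-cycles are conjugate. Concatenate the programs of length $4^{D-1}$ for
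$$(F',\alpha),\quad(F'',\beta),\quad(F',\alpha^{-1}),\quad(F'',\beta^{-1}),$$
and multiply both permutations of the last instruction on the right by $\gamma$. Both properties follow by induction.

Run the program for $F_i$ from the state $0\in[5]$. It ends at $0$ exactly when $F_i=0$. Let $m_r$ be the number of distinct variables read at time $r$ by the $K$ programs together. Variable $j$ is read only at multiples of $4^{D-D_j}$. Counting the dummy variable, we obtain
$$\sum_rm_r\le T+\sum_j4^{D_j}.\tag{3}$$

**Running the programs together.** For each time $r$, sort $[K]$ by the variable read at that time. Cut the sorted list into $T$ intervals $S_{r,g}$ of size at most $k=\lceil K/T\rceil$. These partitions do not depend on the input. Because of the sorting, there are at most $m_r+T$ pairs $(g,j)$ such that a program in $S_{r,g}$ reads variable $x_j$ at time $r$.

Just before time $r$, we maintain numbers $Z_{g,q}$, for $g\in[T]$ and $q\in[5]$, that store
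$$\big(\mathbf 1[\text{program }i\text{ is in state }q]\big)_{i\in S_{r,g}} .$$
Initially these are constants in $[0,K]$.

Let $A(g,j,v,q,q')$ consist of those $i\in S_{r,g}$ whose instruction at time $r$ reads $x_j$ and, on value $v$, sends $q$ to $q'$. The new states are stored by
$$Z'_{g,q'}=\sum_j\sum_{v\in\{0,1\}}\sum_{q\in[5]}E\big(A(g,j,v,q,q'),S_{r,g}\big)\,\mathbf 1[x_j=v]\,Z_{g,q},$$
where $j$ ranges over the variables read by group $g$. This uses only switches and affine gates, and it costs $O(m_r+T)$. If $r<T-1$, regroup for the next time by
$$Z_{g',q}\leftarrow\sum_gE\big(S_{r,g}\cap S_{r+1,g'},\,S_{r,g}\big)\,Z'_{g,q},$$
at cost $O(T^2)$.

**Decoding.** Each time step multiplies the largest stored number by at most $10kT\,2^{2\lambda k}$. After the last step, $\sum_gZ'_{g,0}$ stores $(1-F_i)_{i\in[K]}$. Since $kT\le K+T$, this number is at most $2^B$ with
$$B=O\big((K+T)\lambda+T\log(2T)\big)=O(K\lambda+T^2).$$
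Apply Lemma 8 and use (3). The total size is $O\big(\sum_j4^{D_j}+K\lambda+T^3\big)$. ∎

### A.4 Proof of Lemma 7

We follow the gate replacement arguments of Koiran and Sontag (1997), Bartlett et al. (1998) and Park et al. (2021). As $h\downarrow0$,
$$\frac{\sigma(z_0+hv)-\sigma(z_0)}{h\sigma'(z_0)}\to v,\qquad
\frac{\sigma\big((v+\xi/2)/h\big)-\sigma_-}{\sigma_+-\sigma_-}\to\mathrm{Step}(v+\xi/2).$$
The first limit is uniform on bounded sets, and it handles affine gates. The second is uniform where $|v+\xi/2|\ge\xi/4$, and it handles Step gates.

For a switch, use
$$\frac{\sigma\big(z_0+hv+(1-u)A\big)-\sigma_+-\big(\sigma(z_0)-\sigma_+\big)u}{h\sigma'(z_0)},$$
where the last $u$ is supplied by an approximate identity neuron. First choose $h$ small, which makes the case $u=1$ accurate. Then choose $A$ large, which makes the case $u=0$ accurate. Inside $\sigma$, an error in $u$ is equivalent to an error in $v$, so sufficiently small input errors are harmless.

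For a product, use $4vv'=(v+v')^2-(v-v')^2$ and the locally uniform limit
$$\frac{\sigma(z_1+hv)+\sigma(z_1-hv)-2\sigma(z_1)}{h^2\sigma''(z_1)}\to v^2 .$$

Thus, for each gate and each output tolerance, there is a replacement with $O(1)$ neurons that meets this tolerance whenever its input errors are below some positive bound. Choose the replacements in reverse topological order, making each accurate enough for all its successors. Each replacement outputs an affine combination of $O(1)$ neurons. The number of wires therefore grows by only a constant factor. ∎

## Appendix B. Proof of Theorem 4

**Reduction to short keys.** Park et al. (2021, Section 5.2) prove the following. For any $\Delta$-separated set of $N$ points, a circuit of affine and Step gates of size $O(d+\log\Delta)$ maps the points to numbers with distinct integer parts in $[\lfloor N^2/4\rfloor+1]$.

Apply this circuit to each query and extract the integer part. If there are several datasets, prefix it with the index of the dataset. It remains to answer $t$ queries to a table of $N$ distinct *keys*, each with $O(\log N)$ bits.

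Put $k=\lceil\sqrt N\rceil$. By padding and splitting the list of queries, it suffices to answer $k$ queries with a product-free circuit of size $k\,\mathrm{polylog}(NC)$. Sort the table and cut it into at most $k$ consecutive *rows* of at most $k$ keys each.

**Hash functions.** Let $K$ be a power of two with $16k\le K<32k$, and call the elements of $[K]$ *slots*. Regard the keys as elements of a binary field of size $N^{O(1)}$ and at least $K$. Evaluate a random polynomial of degree less than $k$ and keep $\log K$ bits of the result. This defines a uniform, $k$-wise independent map $h$ from keys to slots.

A fixed such map can be evaluated at any $k$ keys by a Boolean circuit of size $k\,\mathrm{polylog}(2N)$. This is fast multipoint evaluation (von zur Gathen and Gerhard, 2013, Chapter 10).

We claim that there are $J=\lceil\log N\rceil+3$ such maps with two properties:

1. Every set $A$ of at most $k$ keys satisfies $|h(A)|\ge|A|/2$ for at least one of the maps.
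2. Every map sends $O(\log N)$ keys of each row to each slot.

Choose the maps independently, and let $|A|=n$. Reveal the hashes of $A$ one by one. Each repeats an earlier value with conditional probability at most $1/16$. Hence $|h(A)|<n/2$ has probability at most $2^n16^{-n/2}=2^{-n}$, and the first property fails with probability at most $\sum_{n\ge1}N^n2^{-nJ}\le1/7$.

A given row sends at least $n$ keys to a given slot with probability at most $(k/K)^n\le16^{-n}$. A union bound over at most $JkK$ choices gives the second property with probability at least $1/2$. This proves the claim.

**Searching in bulk.** Suppose that we have $n$ records and requests in total. Each record has a $w$-bit tag and a real value, and each request has a $w$-bit tag. A product-free circuit of size $O(nw\log^2n)$ can give each request the value of a record with the largest tag not exceeding its own, or $0$ if there is none.

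To build it, sort all items by tag with Batcher's network (1968), placing records before requests at ties. Boolean comparisons control switches that perform the swaps. Scan the sorted list, carrying the value of the latest record, and then undo the swaps. We call this operation a *search*. Its cost does not depend on the bit length of the values.

**One round.** Fix one hash function $h$. For each row and slot $s$, list the key–label pairs in that row whose keys hash to $s$. Encode each list as an integer with $\lambda_0=O(\log N\log(NC))$ bits, using $0$ for the empty list.

Let $p_s$ be the least power of the $(s+1)$-th prime that exceeds $2^{\lambda_0}$. These moduli are pairwise coprime and have $\lambda=O(\lambda_0)$ bits. For each row $\rho$, choose an integer $0\le\theta_\rho<\prod_sp_s$ whose residue modulo $p_s$ encodes its list for slot $s$.

Each query carries a label register and a flag recording whether it has been answered. A round has four steps.

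1. Hash the $k$ queries. By one search, every slot receives the key of an unanswered query that hashes to it, if there is one. Answered queries are excluded by giving them the tag $K$. What the other slots receive does not matter.
2. By a second search, every slot $s$ obtains the number $\Theta_s=\theta_\rho$ for the row $\rho$ containing its key. Here the records are the numbers $\theta_\rho$, each tagged by the smallest key of its row. Every other slot obtains some $\theta_\rho$ or $0$.
3. Form $Z=\sum_s\Theta_s/p_s$, which is at most $K2^{K\lambda}$. Lemma 8 returns all the lists $\Theta_s\bmod p_s$ at cost $O(K\lambda)$.
4. By a third search, every query obtains the list of its slot. If its key appears there, it records the label and sets its flag.

The round has size $k\,\mathrm{polylog}(NC)$. The lists contain only true pairs, so no answer is wrong. If $A$ is the set of distinct unanswered keys, the round answers all queries for at least $|h(A)|$ of them.

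**Termination.** A *pass* runs one round for each of the $J$ hash functions. Let $A$ and $A'$ be the sets of unanswered keys before and after a pass. Some hash function satisfies $|h(A')|\ge|A'|/2$. All keys of $A'$ were unanswered during its round, so that round answered at least $|A'|/2$ keys. These keys lie in $A\setminus A'$, and hence $|A'|\le\frac23|A|$.

After $O(\log N)$ passes, every query is answered. The circuit is product-free and has size $k\,\mathrm{polylog}(NC)$. Applying Lemma 7 to the finite set of possible query tuples completes the proof. ∎
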